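# ACCEPTABLE ODDS FOR NOISY PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash (2018) showed that gamblers with unbiased but noisy probabilities must adjust their odds to make wagers fair. We ask whether they would accept fair odds. We call a market viable when the odds that are fair given everyone's beliefs almost surely find a willing buyer and a willing seller. Beliefs are independent and identically distributed given the true probability, and gamblers act on their own beliefs. If the noise is symmetric and not identically zero, no market of two gamblers is viable, whatever the prior. A market of three can be. With Nash's flat prior and noise band, and an error density proportional to $|z|^{-\gamma}$, $0\le\gamma<1$, three gamblers are viable exactly when $\gamma\ge 2/3$. With his uniform noise and an arbitrary prior, three are viable exactly when their median belief is uniformly distributed, and we construct such a prior at every noise level. An example with skewed noise shows that the result for two gamblers needs symmetry.

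**JEL codes:** C11, D81, D83, D84.

## 1. Introduction

A betting market must pass two tests. Its odds must attract someone to each side today, and they must not cost either side money in the long run. The first test is decided by what people believe, and the second by how often things happen. When beliefs are accurate, the same odds pass both.

Nash (2018) studied gamblers whose probabilities scatter without bias around the relative frequency of an outcome. He found that wagering at the average belief is unfair, and he computed a correction that shortens the odds on longshots and lengthens them on favorites. However, his gamblers also decline any wager they believe to be unfavorable. Nothing in the correction keeps the price between the seller's belief and the buyer's.

The purpose of this paper is to find out when fair odds respect that constraint. In statistical terms, we ask when a posterior mean can always lie within the range of the observations. For one unbiased observation the answer is classical: only when there is no noise (Blackwell and Girshick, 1954). With several observations the posterior mean has an interval in which to move, and we know of no earlier answer.

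For independent and identically distributed symmetric errors, we find that the line falls between **two** gamblers and **three**. Two gamblers refuse fair odds with positive probability under every prior and every nonzero noise. Three gamblers can accept them with probability one. Nash's own specification fails for every number of gamblers, but from three onward it can be repaired by a change of prior. For three, a change in the shape of the noise also suffices, and we determine exactly how large that change must be within a power family.

## 2. The Basic Game Revisited

In Nash's basic game, Bob and a friend disclose their probabilities that a team will win. The more optimistic one backs the team, the other acts as bookmaker, and either may walk away.

Suppose Bob says 0.10 and his friend says 0.12. Bob will offer any odds up to 10, and his friend will take any odds from 8.33 upward. Now suppose their beliefs follow Nash's model at its highest noise level. On the occasions when they report these two numbers, the team wins about 15 percent of the time, so the fair odds are about 6.7. The friend refuses those odds. At any odds the friend accepts, Bob loses on average at least 25 cents per dollar staked.

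Would Bob escape this predicament in a sport with a different mix of favorites and longshots? Would he escape it if the two made different kinds of errors, or if a third friend joined them?

## 3. Modelling Acceptable Odds

The relative frequency $P_T$ is drawn from a probability distribution $\nu$ on $(0,1)$, the prior. Given $P_T$, the beliefs $P_1,\dots,P_n\in[0,1]$ are independent and identically distributed with mean $P_T$. The outcome then occurs with probability $P_T$, independently of the beliefs. We write

$$P_S=\min_i P_i,\qquad P_B=\max_i P_i,\qquad P_C=\frac1n\sum_iP_i .$$

The noise is *symmetric* if, given $P_T$, the error $P_i-P_T$ has the same distribution as its negative. That distribution may otherwise depend on $P_T$ in any way.

As in Nash (2018), gamblers are risk neutral and do not revise their beliefs on hearing each other. At odds $1/Q$, the keenest buyer has subjective margin $P_B/Q-1$, and the keenest seller has $1-P_S/Q$. The odds are therefore *acceptable* when $P_S\le Q\le P_B$.

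Since the beliefs are disclosed, a player can use all of them in deciding when to walk away. We accordingly call odds *fair* when the objective margin is zero given all beliefs. The fair odds are then $1/P_F$, where

$$P_F=\mathbb E[P_T\mid P_1,\dots,P_n].$$

The market is **viable** if

$$P_S\le P_F\le P_B\quad\text{almost surely.}\tag{1}$$

## 4. The Baseline

Because $\mathbb E[P_C\mid P_T]=P_T$, we have

$$\mathbb E\big[(\tfrac12-P_C)(P_F-P_C)\big]=\mathbb E\big[(\tfrac12-P_C)(P_T-P_C)\big]=\mathbb E(P_C-P_T)^2.\tag{2}$$

This is the identity behind the theorem of Blackwell and Girshick. It says that fair prices must, on average, move from the consensus toward one half. For $n=1$, condition (1) allows no movement, so there can be no noise. For $n\ge2$, the identity leaves open whether the movement fits between $P_S$ and $P_B$.

## 5. The Failure of Two Gamblers

**Theorem 1.** *Let $n=2$, let the prior be arbitrary, and let the noise be symmetric with $\mu=\mathbb E|P_1-P_T|>0$. Then the market is not viable. More precisely, let $Q$ be any random price with $P_S\le Q\le P_B$, and let $\delta=1/(2k)$ for a positive integer $k$. Then*

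$$\mathbb E\big[(\tfrac12-P_C)(P_T-Q)\,\mathbf 1\{P_B-P_S\le\delta\}\big]\ \ge\ \delta\Big(\mu^2-\tfrac14\Pr(0<P_B-P_S\le\delta)\Big),\tag{3}$$

*and the right side is positive for all large $k$.*

The left side is the expected profit from holding $\frac12-P_C$ binary options whenever the two beliefs nearly agree. This is Nash's strategy of buying longshots and selling favorites, restricted to occasions of near agreement. For small $\delta$, the same strategy profits against every acceptable pricing rule.

### *The Origin of the Failure*

*Proof of Theorem 1.* Put $\xi_i=P_i-P_T$, $\bar\xi=(\xi_1+\xi_2)/2$, and $A=\{|\xi_1-\xi_2|\le\delta\}$. Given $P_T$, reversing both errors preserves their joint distribution and the event $A$. Hence $\mathbb E[\bar\xi\mathbf 1_A\mid P_T]=0$, and

$$\mathbb E\big[(\tfrac12-P_C)(P_T-P_C)\mathbf 1_A\big]=\mathbb E[\bar\xi^2\mathbf 1_A].$$

Symmetry forces $|\xi_i|\le\frac12$. Divide each of $[-\frac12,0)$ and $(0,\frac12]$ into $k$ intervals of length $\delta$. If both errors fall in the same interval $J$, then $A$ occurs and $\bar\xi^2\ge|\xi_1||\xi_2|$. Independence and the Cauchy–Schwarz inequality give

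$$\mathbb E[\bar\xi^2\mathbf 1_A\mid P_T]\ge\sum_J\Big(\mathbb E\big[|\xi_1|\mathbf 1\{\xi_1\in J\}\mid P_T\big]\Big)^2\ge\delta\,\Big(\mathbb E\big[|\xi_1|\mid P_T\big]\Big)^2 .$$

By Jensen's inequality, $\mathbb E[\bar\xi^2\mathbf 1_A]\ge\delta\mu^2$.

Now $|Q-P_C|\le(P_B-P_S)/2$ and $|\frac12-P_C|\le\frac12$. Trading at $Q$ instead of $P_C$ therefore changes the profit by at most $\frac\delta4\Pr(0<P_B-P_S\le\delta)$. This proves (3). The last probability tends to zero with $\delta$. If the market were viable, we could take $Q=P_F$, which would make the left side of (3) zero. ∎

In short, two gamblers make nearly the same mistake too often for the small gap between them to absorb the necessary correction.

## 6. Making the Game Viable

Write $\bar p=\min(p,1-p)$. Nash draws each belief uniformly from $(P_T-E(P_T),\,P_T+E(P_T))$, where

$$E(p)=\epsilon\,\bar p,\qquad 0<\epsilon\le1 .\tag{4}$$

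We call (4) *Nash's band*. His derivation of fair odds weights all values of $P_T$ equally, which amounts to a flat prior. We examine three departures from this specification.

### *Candidate A: More Gamblers and Sharper Noise*

For a band $0<E(p)\le\bar p$ and an exponent $0\le\gamma<1$, let

$$P_i=P_T+E(P_T)Z_i,\qquad Z_i\ \text{with density}\ \tfrac{1-\gamma}{2}|z|^{-\gamma}\ \text{on }(-1,1).\tag{5}$$

The $Z_i$ are independent of each other and of $P_T$. Nash's noise has $\gamma=0$. Cubing a uniform variable on $(-1,1)$ gives $\gamma=2/3$.

**Theorem 2.** *Let $n\ge2$ beliefs follow (5).*

*(a) With the flat prior and Nash's band, at any $\epsilon\in(0,1]$, the market is not viable if $n\gamma<2$.*

*(b) With the flat prior and Nash's band, at any $\epsilon\in(0,1]$, a market of three is viable if and only if $\gamma\ge2/3$.*

*(c) Let $n\gamma\ge2$ and $\eta=\gamma/(40(n+1)2^n)$. Suppose the prior has a positive, continuously differentiable density $\nu(p)$ on $(0,1)$. Then the market is viable for every $\eta$-Lipschitz band with $E|\nu'|\le\eta\nu$, and such bands exist.*

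Appendices I and II contain the proofs. By (a), Nash's specification is not viable for any number of gamblers. By (a) and (c), with the flat prior and $\epsilon$ sufficiently small given $n$ and $\gamma$, the exact condition is

$$n\gamma\ge2 .$$

Part (c) also shows that viability does not require a specially tuned prior. For example, Nash's band qualifies under a Beta$(\alpha,\beta)$ prior whenever $\epsilon\le\eta/(1+|\alpha-1|+|\beta-1|)$.

A rough count, which the proofs do not use, explains the threshold. All $n$ gamblers make the same sizeable error, to within $\delta$, with probability of order $\delta^{n-1}$. All are within $\delta$ of the truth with probability of order $\delta^{n(1-\gamma)}$. The first event shifts the fair price by an amount of the order of the ratio, $\delta^{n\gamma-1}$. That shift can fit inside a gap of width $\delta$ when $n\gamma\ge2$.

### *Candidate B: More Gamblers and a Different Prior*

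Three gamblers are special even under Nash's original specification. If $P_S\le(1-\epsilon)/2$, the posterior density is proportional to $p^{-3}$ between $P_B/(1+\epsilon)$ and $P_S/(1-\epsilon)$. Its mean is the harmonic mean of these endpoints, so

$$\frac1{P_F}=\frac{1+\epsilon}{2}\cdot\frac1{P_B}+\frac{1-\epsilon}{2}\cdot\frac1{P_S}.\tag{6}$$

The fair odds are a weighted average of the buyer's odds and the seller's odds, and both accept them. By reflection, the fair odds on clear favorites are acceptable too. Failure is confined to occasions when the beliefs leave open which side is the favorite. A change of prior removes it.

**Theorem 3.** *Let the noise be uniform on Nash's band, with any $\epsilon\in(0,1]$.*

*(a) A market of three is viable if and only if the median of the three beliefs is, unconditionally, uniformly distributed on $(0,1)$.*

*(b) A market of $n\ge2$ is viable if and only if its prior is proportional to $\bar p^{\,n-3}\nu_3(dp)$, for some prior $\nu_3$ under which a market of three is viable.*

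*(c) Such a prior $\nu_3$ exists and can be chosen with a positive bounded density. For $\epsilon=1$, one choice is $\frac23(1+16\bar p^{\,3})$.*

*Consequently, some prior makes the market viable if and only if $n\ge3$.*

Appendix I proves (a) and (b), and Appendix III proves (c). The last assertion follows from these, Theorem 1, and the baseline.

### *Candidate C: Two Gamblers and Skewed Noise*

Unbiasedness alone does not imply Theorem 1. For each integer $k\ge1$, give prior probability $\frac14(\frac23)^k$ to $p_k=\frac78\,2^{-k}$. Given $p_k$, let each belief equal $2^{-k}$ with probability $\frac34$ and $2^{-k-1}$ with probability $\frac14$. Give $1-p_k$ the same prior probability, with beliefs reflected about one half. All beliefs are unbiased.

If the two beliefs differ, they identify $P_T$, which lies between them. If both equal one half, then $P_F=\frac12$ by reflection. If both equal $x=2^{-k-1}$, then $P_T$ is $\frac74x$ or $\frac78x$, with posterior odds

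$$\tfrac1{16}:\tfrac23\cdot\tfrac9{16}=1:6 .$$

Hence $P_F=x$. The reflected cases are the same, so this market of two is viable.

## Discussion

We asked whether gamblers with noisy probabilities will trade at odds that are fair given their beliefs. Under independent, identically distributed, symmetric errors, three is the smallest market in which the answer can be yes with probability one.

### *Unbiased Beliefs and Bayes Estimates*

Blackwell and Girshick (1954) showed that an unbiased Bayes estimate under squared error has zero Bayes risk. Bickel and Blackwell (1967) extended the result to other losses, Bickel and Mallows (1988) examined its limits, and Noorbaloochi and Meeden (2015) recast it in terms of adjoint operators. This work concerns equality between a posterior mean and an unbiased estimate.

Theorem 1 starts from the same identity. It excludes, at once, every estimate that stays between two symmetric observations, whether biased or not. Theorems 2 and 3 show that no such general exclusion holds for three or more observations.

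### *The Compromise Principle*

Condition (1) is the compromise principle of forecast aggregation, which Clemen and Winkler (1990) examined in several Bayesian models. The general impossibility results in that literature start from calibrated forecasts, each of which is a conditional expectation of the outcome. Dawid, DeGroot and Mortera (1995) and Ranjan and Gneiting (2010) rule out nontrivial linear pools. Satopää (2017), the closest of these to our question, rules out every aggregate that stays strictly between disagreeing forecasts when information sets are finite.

Our gamblers are unbiased rather than calibrated, a distinction drawn by Aldous and Bruss (2023), who also study wagers at the midpoint of two noisy beliefs. Theorem 1 needs neither finiteness nor strictness, and in our setting the answer depends on the number of forecasters. Chambers and Healy (2012) study a different kind of betweenness, in which the posterior mean lies between the prior mean and a single signal. The pairing of opposite errors in Appendix II is a familiar device from that setting.

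### *What Remains of the Favorite-Longshot Bias*

Random error makes judgments look too extreme (Erev, Wallsten and Budescu, 1994), and identity (2) shows that Nash's correction survives on average in every viable market. Its direction on a particular occasion is less predictable. Under his specification, suppose all beliefs approach a common value $x<(1-\epsilon)/2$. Equation (9) below shows that the limiting fair price is above $x$ for two gamblers, equal to $x$ for three, and below $x$ for four or more.

Two limits on our conclusions deserve mention. First, viability is an exact requirement, and a market that fails it may fail rarely. Second, Nash conditions fairness on the consensus alone, whereas we condition on all the disclosed beliefs. Theorem 1 makes no claim about markets in which the individual beliefs remain sealed.

## Appendix I

Here we derive a necessary condition from near-unanimous beliefs, and use it to prove Theorem 2(a) and Theorem 3(a, b).

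For all the bands we use, $|x-p|<E(p)$ is equivalent to $a(x)<p<b(x)$. The functions $a$ and $b$ are continuous and strictly increasing, with $0<a(x)<x<b(x)<1$. Let $\rho$ be a positive multiple of $E^{-n(1-\gamma)}\nu$. This measure is finite on compact subsets of $(0,1)$.

Given ordered beliefs $x_1<\dots<x_n$, the posterior under (5) is proportional to $\prod_i|x_i-p|^{-\gamma}\rho(dp)$ on $(a(x_n),b(x_1))$. The total mass of this measure is proportional to the joint density of the beliefs. Define

$$\Delta_j=\int_{(a(x_n),\,b(x_1))}(p-x_j)\prod_i|x_i-p|^{-\gamma}\,\rho(dp),$$

where an integral over an empty interval is zero. The market is viable exactly when

$$\Delta_1\ge0\ge\Delta_n\quad\text{for Lebesgue-almost every }x_1<\dots<x_n.\tag{7}$$

**Lemma.** *Suppose the market is viable. Suppose also that either $\gamma=0$, or $n\gamma<2$ and $\nu$ has a locally bounded density. Then*

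$$D(x):=\int_{(a(x),\,b(x))}(p-x)|p-x|^{-n\gamma}\rho(dp)=0$$

*whenever neither $a(x)$ nor $b(x)$ is an atom of $\nu$.*

*Proof.* For each small $\delta$, choose $x_i\in(x+2i\delta,\,x+(2i+1)\delta)$ satisfying the inequalities in (7).

The region $|p-x|\le(4n+2)\delta$ contributes $O(\delta)$ to each $\Delta_j$ if $\gamma=0$. In the other case it contributes $O(\delta^{2-n\gamma})$, because the $x_i$ are at least $\delta$ apart and $\gamma<1$.

Outside this region, every $|x_i-p|$ is within a factor two of $|x-p|$. By dominated convergence, both $\Delta_1$ and $\Delta_n$ tend to $D(x)$. Hence $D(x)=0$. ∎

**A change of variable.** For Nash's band and fixed $x$, put $z=(x-p)/\bar p$. This variable decreases strictly in $p$ and equals $2x-1$ at $p=\frac12$. We have $1/\bar p=\ell(z)$ and $|dp|/\bar p^{\,2}=k(z)\,|dz|$, where

$$\ell(z)=\max\Big(\frac{1+z}{x},\frac{1-z}{1-x}\Big),\qquad k(z)=\begin{cases}1/x,&z>2x-1,\\ 1/(1-x),&z<2x-1.\end{cases}\tag{8}$$

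*Proof of Theorem 2(a).* Theorem 1 covers $n=2$. For the flat prior, take $\rho(dp)=\bar p^{\,-n(1-\gamma)}dp$. For every $n$ with $n\gamma<2$, substitution gives

$$D(x)=-\int_{-\epsilon}^{\epsilon}z|z|^{-n\gamma}\,\ell(z)^{n-3}k(z)\,dz.\tag{9}$$

Let $n\ge3$ and $(1-\epsilon)/2<x<\frac12$. For $u>0$ we have $\ell(-u)\le\ell(u)$ and $k(-u)\le k(u)$. The second inequality is strict for $1-2x<u<\epsilon$. Thus $D(x)<0$, and the Lemma excludes viability. ∎

*Proof of Theorem 3(a, b).* Now $\gamma=0$. By the Lemma, viability implies that $D=0$ outside a countable set.

Conversely, suppose $D(x_1)=0$. If $a(x_n)\ge x_1$, the integrand of $\Delta_1$ is nonnegative. Otherwise,

$$\Delta_1=D(x_1)-\int_{(a(x_1),\,a(x_n)]}(p-x_1)\,\rho(dp)\ge0 .$$

In the same way, $D(x_n)=0$ implies $\Delta_n\le0$. Viability is therefore equivalent to $D=0$ almost everywhere.

Next define

$$M(x)=\frac34\int\big(E(p)^2-(x-p)^2\big)_+\,\rho(dp).$$

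This function is locally Lipschitz, with $M'=\frac32D$ almost everywhere, and $\int_0^1M=\int E^3\,d\rho$. Viability is thus equivalent to $M$ being constant, in which case the measure $E^3\rho$ is finite.

The median of three uniform draws from $(p-E,p+E)$ has density $\frac34E^{-3}(E^2-(x-p)^2)_+$. Hence $M$ is constant exactly when $E^3\rho$ normalizes to a prior under which the median of three beliefs is uniform. Since $E^3\rho$ is proportional to $\bar p^{\,3-n}\nu$, both assertions follow. ∎

## Appendix II

Here we prove the viability claims in Theorem 2. Their hypotheses are preserved by the reflection $p\mapsto1-p$, so it suffices to show $\Delta_1\ge0$. Throughout, $x=x_1$ and $y_i=x_i-x$.

*Proof of Theorem 2(b).* Part (a) gives necessity, so let $\gamma\ge2/3$. In the variable of (8), the scaled error of gambler $i$ is $z_i(z)=z+y_i\ell(z)$. Put $f(z)=|z|^{-\gamma}\mathbf 1\{|z|<\epsilon\}$. Then

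$$\Delta_1=-\int z f(z)\,f(z_2(z))\,f(z_3(z))\,k(z)\,dz .$$

Each $z_i$ is increasing, because $y_i<1-x$, and $z_i(z)\ge z$. Consequently $|z_i(-u)|\le z_i(u)$ for $u>0$.

Let $(0,u_1)$ be the set of $u>0$ with $z_3(u)<\epsilon$. If it is empty, the integrand is nonnegative. Otherwise, pairing $z=u$ with $z=-u$ gives

$$\Delta_1\ge\int_0^{u_1}\frac{k(u)\,u^{1-\gamma}}{(z_2(u)z_3(u))^{\gamma}}\,(\Lambda(u)-1)\,du,\qquad \Lambda(u)=\frac{k(-u)}{k(u)}\Big(\frac{z_3(u)}{|z_3(-u)|}\Big)^{\gamma}.$$

If $x\ge\frac12$, then $k$ is nonincreasing, so $\Lambda\ge1$ and we are done.

Let $x<\frac12$, and put

$$u_0=1-2x,\qquad q=\frac{x}{1-x}=\frac{1-u_0}{1+u_0},\qquad s_i=\frac{y_i}{x_i},\qquad s=s_3 .$$

Then $z_i(z)\ge(x_i/x)(z+s_i)$, with equality for $z\ge-u_0$. In particular, $u_1=\epsilon(1-s)-s\le1-2s$. Dropping a positive constant, we must show

$$\int_0^{u_1}G(u)(\Lambda(u)-1)\,du\ge0,\qquad G(u)=u^{1-\gamma}(u+s_2)^{-\gamma}(u+s)^{-\gamma}.\tag{10}$$

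Note that $u^{1-\gamma}(u+s)^{-2\gamma}\le G(u)\le u^{1-3\gamma}$.

For $u<u_0$ we have $\Lambda=((u+s)/|u-s|)^\gamma\ge1$. For $u>u_0$ we have $\Lambda\ge q\ge1-2u_0$. We may therefore assume $u_0<u_1$.

If $\theta\le1$ and $\theta s\le u_0$, the interval $(0,\theta s)$ contributes at least $s^{2-3\gamma}g(\theta)$ to (10), where

$$g(\theta)=\int_0^\theta t^{1-\gamma}(1+t)^{-\gamma}\big[(1-t)^{-\gamma}-(1+t)^{-\gamma}\big]dt .$$

We need two lower bounds:

$$g(1)\ge\int_0^1\frac{t\,dt}{(1-t^2)^{\gamma}}-\int_0^1\frac{dt}{1+t}\ge\frac32-\ln2>\frac2e,$$

$$g(\tfrac23)\ge\int_0^{2/3}\frac{2\gamma t^2\,dt}{(t(1+t))^{\gamma}}\ge\frac43\cdot\frac9{10}\cdot\frac8{81}>\frac1{16}.$$

*Case $s\le u_0$.* Since $2-3\gamma\le0$, the negative part of (10) is at most

$$2u_0\int_{u_0}^1u^{1-3\gamma}du\le2u_0\ln(1/u_0)\,s^{2-3\gamma}\le\frac2e\,s^{2-3\gamma}.$$

The contribution of $(0,s)$ is larger.

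*Case $s>u_0$.* For $u_0<u<u_1$, write $z_3(u)=u+v$. Then $0<v<1$ and $z_3(-u)=qv-u$. If $qv>u$, then

$$\frac{u+v}{qv-u}\ge\frac{v+u}{q(v-u)}\ge\frac{1+u}{q(1-u)}\ge q^{-2},$$

so $\Lambda\ge q^{1-2\gamma}\ge1$.

If $qv<u$, then $0>z_3(-u)\ge(x_3/x)(s-u)$. Hence $u>s$ and $\Lambda\ge q((u+s)/(u-s))^\gamma$. By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$\tfrac12\ln\Lambda\ge\gamma\operatorname{artanh}(s/u)-\operatorname{artanh}u_0\ge\operatorname{artanh}(\gamma s/u)-\operatorname{artanh}u_0 .$$

Thus $\Lambda(u)<1$ requires $uu_0>\gamma s$, which forces both $u>\frac23$ and $u_0>\frac23s$.

If this never happens, (10) holds. If it does, the negative part of (10) comes from the interval $(\frac23,1-2s)$, where $G\le\frac94$. It is therefore at most $\frac94\cdot2s(\frac13-2s)\le\frac1{16}$. The interval $(0,\frac23s)$ contributes more. ∎

*Proof of Theorem 2(c).* An admissible band is

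$$E(p)=\eta\min\Big\{\bar p,\ \inf_{0<r<1}\Big(\frac1{1+|\nu'(r)|/\nu(r)}+|p-r|\Big)\Big\},$$

which is positive because $\nu'/\nu$ is continuous.

Now take any admissible band, and put

$$R=y_n,\qquad A=x-a(x_n),\qquad B=b(x)-x,\qquad\lambda=2(n+1)\eta=\frac{\gamma}{20\cdot2^n}.$$

If $A\le0$, the integrand of $\Delta_1$ is nonnegative, so let $A>0$. From $A+R=E(x-A)$ and $B=E(x+B)$ we obtain $A+R\le B+\eta(A+B)$. Hence

$$A+R\le(1+3\eta)B\le2B .$$

On $[x-A,x+B]$ we have $E\ge B/2$. The logarithm of the density $\rho(p)$ is therefore $(\lambda/B)$-Lipschitz there. Normalize so that $\rho(x)=1$, and now let $G(u)=u\prod_i(u+y_i)^{-\gamma}$.

At $p=x-u$, the integrand of $\Delta_1$ has absolute value at most $G(u)(1+2\lambda u/B)\le2G(u)$. At $p=x+u$, it is at least

$$G(u)\,e^{-\lambda u/B}\Big(\frac{u+R}{|u-R|}\Big)^{\gamma}\ge G(u)\Big(1+2\gamma\min\Big(\frac uR,\frac Ru\Big)-\frac{\lambda u}B\Big).$$

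With $C=\min(A,B)$, it follows that

$$\Delta_1\ge\int_0^CG(u)\Big[2\gamma\min\Big(\frac uR,\frac Ru\Big)-\frac{3\lambda u}{B}\Big]du-2\int_C^AG(u)\,du .$$

For $u\le R$ the bracket is at least $\gamma u/R$. If $A\le R$, then $C=A$ and we are done.

Otherwise $R\le C$. On $(0,R)$ we have $G(u)\ge G(R)u/R$, so this interval contributes at least $\gamma RG(R)/3$. For $u\ge R$, the assumption $n\gamma\ge2$ gives

$$G(u)\le G(R)\,\frac uR\Big(\frac{2R}u\Big)^{n\gamma}\le\frac{2^nRG(R)}{u}.$$

Since $A-C\le3\eta B$, the remaining terms subtract at most

$$(3\lambda+6\eta)\,2^nRG(R)\le\tfrac3{10}\gamma RG(R).$$

Hence $\Delta_1\ge0$. ∎

## Appendix III

Here we construct the prior of Theorem 3(c). By Appendix I, it suffices to find a positive, locally bounded function $\rho$ with $\rho(p)=\rho(1-p)$ and

$$D(x)=\int_{a(x)}^{b(x)}(p-x)\rho(p)\,dp=0\qquad(0<x\le\tfrac12).$$

The prior density is then proportional to $\bar p^{\,3}\rho(p)$.

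If $\epsilon=1$, the interval of integration is $(x/2,(1+x)/2)$. By (9), the weight $\bar p^{\,-3}$ gives $D(x)=4x-2$. The constant weight $16$ gives $2-4x$. Their sum yields the stated prior.

From now on, let $\epsilon<1$, and put

$$\tau=\ln\frac{1+\epsilon}{1-\epsilon},\qquad\sigma=1-\epsilon^2,\qquad\zeta(t)=(1+\epsilon)e^{-t}.$$

### *Solving the equation*

On $[0,\tau]$, let $W$ solve $\epsilon W'-W=\zeta^2-\sigma$ with $W(0)=0$. Its derivative there is

$$w(t)=\frac{2(1+\epsilon)}{1+2\epsilon}\Big[(1+\epsilon)e^{-2t}+\epsilon e^{t/\epsilon}\Big].\tag{11}$$

Extend $W$ continuously to $[0,\infty)$ by

$$\epsilon\big(W'(t+\tau)+W'(t)\big)=W(t+\tau)-W(t).\tag{12}$$

On each successive interval of length $\tau$, this is a linear differential equation. Its solution is piecewise smooth, and we take $w=W'$ to be right-continuous. Define

$$\rho(p)=w(t)/\bar p^{\,2}\qquad\text{where }\bar p=\tfrac12e^{-t}.$$

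First let $2x=\zeta(t)$ with $0\le t\le\tau$. Then

$$U(x):=\int_{a(x)}^{1/2}(x-p)\rho(p)\,dp=\int_0^t(\zeta(t)e^s-1)w(s)\,ds .$$

As a function of $t$, this vanishes at zero and satisfies $dU/dt+U=\epsilon w-W=\zeta^2-\sigma$. Hence $U=\epsilon^2-(2x-1)^2$. By reflection, $D(x)=U(1-x)-U(x)=0$.

Next let $2x=(1-\epsilon)e^{-t}$ with $t\ge0$. Then

$$-D(x)=J(t):=\int_0^\tau\big((1-\epsilon)e^s-1\big)w(t+s)\,ds .$$

Equation (12) gives $J'=-J$, and the preceding case gives $J(0)=0$. Thus $D$ vanishes throughout. It remains to show that $w$ stays positive.

### *A conserved quantity*

For a continuous, piecewise smooth solution $F$ of (12), put $V_F=\epsilon F'-F$. Equation (12) says that $V_F(t+\tau)=-\epsilon F'(t)-F(t)$. Differentiation then shows that, for two solutions,

$$\langle F,H\rangle=\int_t^{t+\tau}V_FV_H\,ds-2\epsilon F(t)H(t)$$

does not depend on $t$.

The functions $1$, $e^t$, $e^{-t}$ and $W$ are solutions. On $[0,\tau]$, their $V$'s are $-1$, $-\sigma/\zeta$, $-\zeta$ and $\zeta^2-\sigma$. Put $S=\tau-2\epsilon$ and $N=2\epsilon-\sigma\tau$. Integrating against $d\zeta/\zeta$ over $[1-\epsilon,1+\epsilon]$ gives the following values.

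| $\langle\cdot,\cdot\rangle$ | $1$ | $e^t$ | $e^{-t}$ | $W$ |
|---|---|---|---|---|
| $1$ | $S$ | $0$ | $0$ | $-N$ |
| $e^t$ | $0$ | $0$ | $-N$ | $0$ |
| $e^{-t}$ | $0$ | $-N$ | $0$ | $-8\epsilon^3/3$ |
| $W$ | $-N$ | $0$ | $-8\epsilon^3/3$ | $4\epsilon^3-\sigma N$ |

The series

$$S=\sum_{k\ge1}\frac{2\epsilon^{2k+1}}{2k+1},\qquad N=\sum_{k\ge1}\frac{4\epsilon^{2k+1}}{4k^2-1},\qquad 2S-N=\sum_{k\ge2}\frac{8(k-1)\epsilon^{2k+1}}{4k^2-1}$$

give the bounds

$$S\ge\tfrac23\epsilon^3,\qquad\tfrac43\epsilon^3\le N\le\tfrac43\epsilon^3+\tfrac23\epsilon^5,\qquad0<2S-N\le\frac{8\epsilon^5}{15\sigma}.\tag{13}$$

Set $c=8\epsilon^3/(3N)$, so that $c\ge4/(2+\epsilon^2)\ge2-\epsilon^2$. Define

$$Y=W-ce^t+N/S .$$

By the table, $Y$ is orthogonal to $1$, $e^t$ and $e^{-t}$. Using $N+\sigma S=2\epsilon^3$, we obtain

$$\langle Y,Y\rangle=\langle Y,W\rangle=2\epsilon^3(2S-N)/S .$$

Fix $t$, and let $H(s)=2-e^{s-t}-e^{t-s}$, so that $H(t)=0$. With all integrals taken over $[t,t+\tau]$,

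$$\int V_YV_1=2\epsilon Y(t),\quad\int V_YV_H=0,\quad\int V_1^2=\tau,\quad\int V_1V_H=2S,\quad\int V_H^2=4S-2N .$$

The component of $V_1$ orthogonal to $V_H$ in $L^2[t,t+\tau]$ has squared norm

$$\kappa=\tau-\frac{4S^2}{4S-2N}=2\epsilon-\frac{SN}{2S-N}.$$

The Cauchy–Schwarz inequality gives

$$4\epsilon^2Y(t)^2\le\kappa\int V_Y^2=\kappa\big(\langle Y,Y\rangle+2\epsilon Y(t)^2\big).$$

Rearranging, and then using $\kappa\le2\epsilon$ and (13), we find

$$Y(t)^2\le\frac{2\epsilon^3}{N}\Big(\frac{2S-N}{S}\Big)^2\le\frac32\Big(\frac{4\epsilon^2}{5\sigma}\Big)^2<\frac{\epsilon^4}{\sigma^2}.\tag{14}$$

### *Positivity*

Put $K(t)=w(t)+w(t+\tau)$. By (12) and (14),

$$\Big|\frac{1-\epsilon}2K(t)-ce^t\Big|\le\frac{\epsilon}{1+\epsilon}.\tag{15}$$

Since $c>1$ and $e^\tau-1=2\epsilon/(1-\epsilon)$, it follows that $K(t+\tau)>K(t)$.

We claim that $0<w<K$ on $[0,\tau)$. Positivity is clear from (11). By (15), the upper bound follows once we show that

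$$h(t):=e^{-t}\Big(\frac{1-\epsilon}2w(t)+\frac\epsilon{1+\epsilon}\Big)<2-\epsilon^2 .$$

By (11), $h$ is convex on this interval, so it suffices to check the endpoints.

At zero, $h=\sigma+\epsilon/(1+\epsilon)<2-\epsilon^2$. At the other end,

$$h(\tau-)=\frac{1-\epsilon}{1+2\epsilon}\Big[\frac{(1-\epsilon)^3}{1+\epsilon}+\epsilon(1+\epsilon)e^{\tau(1-\epsilon)/\epsilon}\Big]+\frac{\epsilon(1-\epsilon)}{(1+\epsilon)^2}.$$

Because $N>0$, the exponent is less than $2/(1+\epsilon)$. Also $re^{2/r}\le e^2<8$ for $1\le r\le2$. Therefore

$$h(\tau-)\le\frac{(1-\epsilon)(1+9\epsilon)}{1+2\epsilon}=2-\epsilon^2-\frac{(1-2\epsilon)^2+2\epsilon^2(2-\epsilon)}{1+2\epsilon}<2-\epsilon^2,$$

which proves the claim.

Finally, $0<w(t)<K(t)$ implies

$$0<w(t+\tau)=K(t)-w(t)<K(t)<K(t+\tau).$$

By induction, $0<w<K$ everywhere. The prior density is proportional to $e^{-t}w(t)$, which is positive and, by (15), bounded. ∎
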